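\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Ass}[Thm]{Assumption}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotically Exact Entry-Wise Error Bounds for\\ Low-Rank Matrix Completion from Every Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In rank one, the smallest variance with which an entry of a noisy and incomplete matrix can be estimated is an effective resistance. We find its counterpart in higher rank, with no assumption on the observed positions or on the noise variances. It is the least energy $R_k$ of a flow that is rerouted again and again, each generation being charged a factor $k$. For random factors of rank $r$ much larger than the logarithm of the matrix size, the Cram\'er--Rao variance of every entry equals $R_r$, up to factors $1+o(1)$ in the value and in the rank. An upper bound of the same form holds in every rank. As consequences, we locate the rank at which an entry ceases to be reconstructible, obtain a polynomial-time algorithm for a priori error bounds, and compute the error on expanders up to the dimension count.
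\end{abstract}

\section{Introduction}

A user of matrix completion often needs only a few entries, and needs to know how far each of them can be trusted. Kir\'aly and Theran~\cite{KT} settled this in rank one. They combined the estimates obtained along paths in the graph of observed positions, and showed that the optimal variance is the value of a quadratic program which involves only the mask and the noise variances. They left the analysis of higher rank open.

Later work related the error of additive and rank-one matrices to effective resistances and cuts~\cite{HOS,CXY}. In higher rank, entry-wise variances are known for uniform sampling well above the number of degrees of freedom~\cite{CFMY}, for staircase masks~\cite{YW}, and for overlapping blocks~\cite{ZT}. For general masks there are criteria for noiseless reconstruction~\cite{SC,KTT}; for instance, vertex connectivity of order $r^3$ suffices in rank $r$~\cite{GJJV}.

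These results either (a) restrict the rank, (b) restrict the mask, or (c) do not quantify the error. The difficulty is that ordinary resistance is the wrong answer in higher rank: a mask can conduct electricity well and carry no information about an entry.

In this paper, we attach to every mask, position $(s,t)$ and real $k\ge0$ a number $R_k(s,t)\in[0,\infty]$. It is the value of an explicit quadratic program, which for $k=0$ is the program of~\cite{KT}. With $N$ denoting the size of the problem, we prove:
\begin{itemize}
\item for random factors of rank $r\gg\log N$, the minimal variance of the entry $(s,t)$ lies between $(1-o(1))R_{(1-o(1))r}$ and $(1+o(1))R_{(1+o(1))r}$, uniformly over all masks and noise variances (Theorem~\ref{main});
\item the rank at which a generic entry ceases to be reconstructible is asymptotically the point at which $R_k$ becomes infinite (Corollary~\ref{threshold});
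\item in every rank, random $\mu$-incoherent factors have minimal variance at most $6R_{C\mu r\log N}$ (Theorem~\ref{small});
\item on biregular expanders with $e$ observed entries and unit noise, every missing entry has minimal variance $(1+o(1))f/(e-f)$, where $f$ is the number of degrees of freedom (Corollary~\ref{expander}).
\end{itemize}
Note that the variance studied here is the Cram\'er--Rao variance, which is the exact error to first order in the noise. We do not address large noise or the search for a global least-squares solution. For ranks of order $\log N$ or less we prove only the upper bound.

Several ideas in the proof come from random matrix theory. Equation~\eqref{bellman} is a matrix form of the Marchenko--Pastur equation~\cite{MP}. The splitting into creation and annihilation in the appendix is modeled on the Fock space of free probability~\cite{VDN}. Spectral edge bounds with matrix coefficients go back to~\cite{HT}, and tensor models are treated one factor at a time in work on strong convergence, such as~\cite{CGV}. Such results control spectra up to an additive error. We need a relative error for inverses of arbitrarily ill-conditioned, even singular, matrices, and we obtain it by giving up a little in the rank.

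\section{The Electrical Combinatorics of Matrix Completion}

\subsection{Known facts}
Let $A=U\Sigma V^\top$, where $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ have rows $u_i$ and $v_j$, and $\Sigma$ is invertible. A \emph{mask} $M\in\{0,1\}^{m\times n}$ marks the observed entries, and $G(M)$ is the bipartite graph with these entries as edges. Observations carry uncorrelated, centered, additive noise with known variances $\sigma_{ij}\in(0,\infty)$. For missing entries we put $\sigma_{ij}=\infty$, with $0\cdot\infty=0$. We fix a position $(s,t)$, observed or not, and write $\chi$ for its indicator. The letters $c,C$ denote positive absolute constants.

\begin{Def}
A \emph{stress} is a matrix $\omega\in\R^{m\times n}$ with $U^\top\omega=0$ and $\omega V=0$. The \emph{minimal variance} of the entry $(s,t)$ is
\begin{equation}\label{var}
\cV_{st}(U,V)=\min_{\omega\ \mathrm{stress}}\ \sum_{i,j}\sigma_{ij}(\omega_{ij}-\chi_{ij})^2\ \in[0,\infty].
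\end{equation}
\end{Def}
We recall the reason for the name. If $A$ has rank $r$, the stresses form the normal space at $A$ to the manifold of rank-$r$ matrices. A differentiable rule for $A_{st}$ which is exact on noiseless data near $A$ therefore has gradient $\chi-\omega$ for some stress $\omega$, and the sum in~\eqref{var} is its variance to first order. For Gaussian noise, \eqref{var} is the Cram\'er--Rao bound. For generic $A$, it is finite exactly when $A_{st}$ is reconstructible up to finite choice~\cite{KTT}, and weighted least squares in a neighborhood of $A$ then attains it as the noise tends to zero.

If $U$ and $V$ are all-ones vectors, stresses are circulations, and \eqref{var} is the effective resistance between $s$ and $t$ when the edges have resistances $\sigma_{ij}$. This is the variance found in~\cite{KT} on the logarithmic scale. Neither it nor its most obvious repair describes higher rank.

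\begin{Ex}
Two large, fully observed blocks which share $r-1\ge1$ rows and no column have small resistance. In rank $r$, none of their missing entries is generically reconstructible.

One might therefore measure resistance only inside highly connected subgraphs. But take a mask from which a missing entry $(s,t)$ is reconstructible. For each observed $(i,j)$, add $r$ new rows and $r$ new columns, observe the block which they form with $i$ and $j$, and hide $(i,j)$ itself. The entry $(s,t)$ remains reconstructible, although no $3$-connected subgraph contains both $s$ and $t$.
\end{Ex}

\subsection{Iterated circulations}
We write $I$ for finite words over the alphabet $[m]$ of rows, $J$ for finite words over the alphabet $[n]$ of columns, and $|I|$ for the length. For nonempty words, $\sigma_{IJ}$ is the variance at the pair of \emph{last} letters. We regard $\chi$ as the indicator of the pair of one-letter words $(s,t)$.

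\begin{Def}
An \emph{iterated circulation} is a real function $F$ on pairs of words such that, for all $I$ and $J$,
\[
F(\emptyset,J)=F(I,\emptyset)=0,\qquad F(I,J)=\sum_{i}F(Ii,J)=\sum_{j}F(I,Jj).
\]
For $k\ge0$, the \emph{$k$-resistance} of the position $(s,t)$ is
\begin{equation}\label{res}
R_k(s,t)=\inf_F\ \sum_{I,J\ne\emptyset}k^{|I|+|J|-2}\,\sigma_{IJ}\,\bigl(F(I,J)-\chi(I,J)\bigr)^2 .
\end{equation}
\end{Def}
The function $R_k$ is nondecreasing in $k$, and $R_0$ is the effective resistance.

To read the definition, consider the matrices $f^{I,J}=(F(Ii,Jj))_{i,j}$. The first one is a circulation, so $\chi-f^{\emptyset,\emptyset}$ is a unit flow from $s$ to $t$. For each column $j$, the flow $f^{\emptyset,j}$ must deliver again the currents which $j$ exchanged with the rows. The flows $f^{i,\emptyset}$ do the same for each row $i$. All these flows are rerouted in their turn, and each generation is $k$ times as expensive as the previous one.

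\begin{Ex}
Let $(s,t)$ be missing, and let row $s$ contain $d$ observed entries of variance one. For $k>0$, finite cost forces $F(s,t)=1$. The values $F(s,tJ)$ with $|J|=q$ then sum to one over the $d^q$ words $J$ in the neighbors of $s$. By Cauchy--Schwarz, $R_k\ge\sum_{q\ge1}(k/d)^q$, which is infinite for $k\ge d$.
\end{Ex}

\section{The Error of a Single Entry in Higher Rank}

\subsection{The sampling model}
The mask, the variances and $\Sigma$ are arbitrary and fixed. Only the factors are random.

\begin{Ass}\label{ass}
The entries of $U$ and $V$ are independent, have mean zero and variance one, and are bounded in absolute value by $K$.
\end{Ass}

\begin{Thm}\label{main}
Let Assumption~\ref{ass} hold, let $0<\eps\le1/2$ and $N=m+n+r$, and suppose that $r\ge CK^2\eps^{-3}\log N$. Then, with probability at least $1-N^{-10}$,
\begin{equation}\label{sandwich}
(1-\eps)\,R_{(1-\eps)r}(s,t)\ \le\ \cV_{st}(U,V)\ \le\ (1+\eps)\,R_{(1+\eps)r}(s,t).
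\end{equation}
More generally, keep each row other than $s$ and each column other than $t$ independently with probability $p\in(0,1]$. The statement then holds for the minimal variance in the resulting submatrix, with $N=m+n+r/p$ and with the resistances $R_{(1\pm\eps)r/p}(s,t)$ of the whole mask.
\end{Thm}

By a union bound, \eqref{sandwich} holds for all entries at once with probability $1-N^{-8}$. The second statement gives the price of working locally: using a random fraction $p$ of the rows and columns has the same effect as dividing the rank by $p$.

Gaussian factors, that is, uniformly random row and column spaces, are covered with $K=C\sqrt{\log N}$. Indeed, one conditions on all entries being at most $K$ in absolute value, and \eqref{var} is unchanged by rescaling $U$ and $V$.

\begin{Cor}\label{threshold}
Let $k^*$ be the supremum of the $k$ with $R_k(s,t)<\infty$ (zero if there are none), and let $C\eps^{-3}\log N\le r\le\min(m,n)$. The entry $(s,t)$ of a generic matrix of rank $r$ is reconstructible up to finite choice if $(1+\eps)r<k^*$, and it is not if $(1-\eps)r>k^*$.
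\end{Cor}
{\it Proof:} Apply the theorem to entries uniform on $[-\sqrt3,\sqrt3]$. These are almost surely generic.\eop

To prove Theorem~\ref{main}, we replace the two random factors by trees of words, one at a time.

\subsection{Replacing one factor}
We identify a symmetric matrix $Q$ with its quadratic form $Q(y)=y^\top Qy$. The probabilistic core of the argument is the following statement, proved in the appendix. It assumes nothing about the condition numbers of the $Q_j$.

\begin{Prop}\label{key}
There is an absolute constant $c_0>0$ with the following property. Let $0<\eps\le1/2$, let $k$ be $(1+\eps)r$ or $(1-\eps)r$, and let $Q_1,\dots,Q_n$ be positive definite $D\times D$ matrices such that $B_j=(Q_j+k\,\mathrm{Id})^{-1}$ satisfy
\[
\Bigl\|\sum_jB_j-\mathrm{Id}\Bigr\|\le c_0\eps .
\]
Let $v_1,\dots,v_n\in\R^r$ be as in Assumption~\ref{ass}, fix a unit vector $\alpha\in\R^r$, and put
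\[
\Phi(\beta)=\inf\Bigl\{\sum_jQ_j(y_j):\ y_j\in\R^D,\ \sum_jy_jv_j^\top=\beta\alpha^\top\Bigr\}.
\]
With probability at least $1-4D(n+r)\exp(-c\eps^3r/K^2)$, for all $\beta\in\R^D$:

(a) $\Phi(\beta)\le(1+\eps)|\beta|^2$ if $k=(1+\eps)r$;

(b) $\Phi(\beta)\ge(1-\eps)|\beta|^2$ if $k=(1-\eps)r$.
\end{Prop}

We also use a case of the matrix Bernstein inequality~\cite{Tropp}. If $Y$ is a sum of independent positive semidefinite $D\times D$ matrices of norm at most $\ell$, and $\|\E Y\|\le1$, then
\begin{equation}\label{bern}
\Pr(\|Y-\E Y\|>\eta)\le2D\exp(-c\eta^2/\ell)\qquad(0<\eta\le1).
\end{equation}

In the rest of this subsection \emph{all $\sigma_{ij}$ are finite}. The next definition puts \eqref{var} and \eqref{res} in a common form.

\begin{Def}
A \emph{column model} has a countable set of indices $J$, each with a label in $[n]$ and a weight $\nu_J>0$. One index, of label $t$ and weight one, is distinguished. The model is a linear space $\cC$ of functions $g$ on the indices with $\sum\nu_Jg(J)^2<\infty$. A \emph{row model} $\cR$ is defined likewise, with labels in $[m]$ and distinguished label $s$. Put
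\[
\cV(\cR,\cC)=\inf_\omega\sum_{I,J}\nu_I\nu_J\,\sigma_{IJ}\,(\omega(I,J)-\chi(I,J))^2 .
\]
Here $\sigma_{IJ}$ is the variance at the labels, $\chi$ indicates the distinguished pair, and $\omega$ ranges over the arrays with all $\omega(\cdot,J)\in\cR$ and all $\omega(I,\cdot)\in\cC$.
\end{Def}

We use three kinds of column models, and their analogues for rows.
\begin{itemize}
\item The \emph{tree model} $\cT_k$ is indexed by the nonempty words $J$, labeled by their last letter, with $\nu_J=k^{|J|-1}$ and the word $t$ distinguished. It is defined by the equations $\sum_jg(j)=0$ and $g(J)=\sum_jg(Jj)$. Thus $\cV(\cT_k,\cT_k)=R_k$, and $\cV(\cR,\cT_k)$ is nondecreasing in $k$.
\item The \emph{truncated model} $\cT_k^h\subseteq\cT_k$ is defined by the further equations $g(Jj)=g(J)/n$ for $|J|\ge h$. Its dimension is at most $n^h$.
\item A \emph{random model of density $b$ and rank $r$} has unit weights. If $b$ is a positive integer, it has $b$ indices of each label. If $0<b<1$, it has one index of label $t$, and each other label occurs once with probability $b$, independently. Every index gets an independent $v_J\in\R^r$ as in Assumption~\ref{ass}, and the model is $\{g:\sum_Jg(J)v_J=0\}$. For $b=1$ we recover~\eqref{var}.
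\end{itemize}

Fix a row model $\cR$ of finite dimension. For $\beta\in\cR$, let
\[
Q_j(\beta)=\sum_I\nu_I\sigma_{Ij}\beta(I)^2,\qquad q(\beta)=\sum_I\nu_I\sigma_{It}(\beta(I)-\chi(I,t))^2 .
\]
These are the costs of putting $\beta$ in an ordinary column of label $j$ and in the distinguished column. For $0<k<n$, let $\Gamma_k(\beta)$ be the infimum of $\sum_{J,j}k^{|J|}Q_j(g(Jj))$ over the $\cR$-valued functions $g$ on all words with $g(\emptyset)=\beta$ and $g(J)=\sum_jg(Jj)$. Splitting uniformly shows that this is finite, so $\Gamma_k$ is a positive definite quadratic form. Define
\[
W_k(\cR)=\min_{\beta\in\cR}\ q(\beta)+k\Gamma_k(\beta),
\]
which is nondecreasing in $k$.

\begin{Lem}\label{tree}
For $2\le k<n$, we have
\begin{equation}\label{bellman}
\Gamma_k^{-1}=\sum_{j=1}^n(Q_j+k\Gamma_k)^{-1}
\end{equation}
and $W_k(\cR)\le\cV(\cR,\cT_k)\le(1+2/k)W_k(\cR)$.
\end{Lem}
{\it Proof:} Once the values $y_j=g(j)$ are chosen, the subtree below $j$ has least cost $k\Gamma_k(y_j)$. So $\Gamma_k(\beta)$ is the minimum of $\sum_j(Q_j+k\Gamma_k)(y_j)$ subject to $\sum_jy_j=\beta$, which is~\eqref{bellman}. In the same way,
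\[
\cV(\cR,\cT_k)=\min_\beta\ q(\beta)+k\Gamma_k(\beta)+\Bigl(\sum_{j\ne t}(Q_j+k\Gamma_k)^{-1}\Bigr)^{-1}(\beta).
\]
The term of~\eqref{bellman} omitted here is at most $\Gamma_k^{-1}/k$. Hence the last form lies between $0$ and $2\Gamma_k$.\eop

\begin{Prop}\label{replace}
Let $\dim\cR\le D$, and let $\cC$ be a random model of density $b$ and rank $r$. Put $\kappa=r/b$, and assume $4\le\kappa\le n/2$ and $0<\eps\le1/2$. With probability at least $1-CD(\lceil b\rceil n+r)\exp(-c\eps^3r/K^2)$,
\[
(1-\eps)W_{(1-\eps)\kappa}(\cR)\le\cV(\cR,\cC)\le(1+\eps)W_{(1+\eps)\kappa}(\cR).
\]
\end{Prop}
{\it Proof:} We may assume that $\eps^3r$ exceeds a large constant. Let $k=(1\pm\eps)\kappa$, and choose coordinates on $\cR$ in which $\Gamma_k=b\,\mathrm{Id}$. The matrices
\[
B_j=(Q_j+k\Gamma_k)^{-1}=(Q_j+(1\pm\eps)r\,\mathrm{Id})^{-1}
\]
have norm at most $2/r$, and they sum to $\mathrm{Id}/b$ by~\eqref{bellman}. Their sum over the undistinguished indices of $\cC$ is therefore within $c_0\eps$ of $\mathrm{Id}$. This is immediate for integer $b$, and holds with the required probability by~\eqref{bern} for $b<1$.

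Let $v_t$ be the vector of the distinguished index. By~\eqref{bern} in dimension one, $|v_t|^2/r\in[1-\eps,1+\eps]$ with the required probability. Condition on $v_t$ and on the index set, and define $\Phi$ from the undistinguished indices with $\alpha=v_t/|v_t|$. Then
\[
\cV(\cR,\cC)=\min_\beta\ q(\beta)+|v_t|^2\Phi(\beta).
\]
For the upper sign, Proposition~\ref{key} gives $|v_t|^2\Phi(\beta)\le(1+\eps)^2r|\beta|^2=(1+\eps)k\Gamma_k(\beta)$. For the lower sign, it gives $|v_t|^2\Phi(\beta)\ge(1-\eps)k\Gamma_k(\beta)$.\eop

To replace the second factor as well, we must first make the tree finite-dimensional.

\begin{Lem}\label{trunc}
Let $0<k\le n/2$, and let $h\ge2$ satisfy $(1+\eps)^{1-h}\max\sigma_{ij}\le\eps\min\sigma_{ij}$. For every row model $\cR$, of any dimension,
\[
\cV(\cR,\cT_k)\le\cV(\cR,\cT_k^h)\le(1+\eps)\cV(\cR,\cT_{(1+\eps)k}).
\]
\end{Lem}
{\it Proof:} The first inequality holds by inclusion. For the second, take an array $\omega$ of cost $w$ for $\cT_{(1+\eps)k}$, and put $z=\sum_{I,\,|J|=h}\nu_I\omega(I,J)^2$. Then $((1+\eps)k)^{h-1}z\min\sigma_{ij}\le w$. Keep $\omega$ on the words of length at most $h$, and split uniformly from there on. For $\cT_k^h$, the retained part costs at most $w$. The new part costs at most $k^{h-1}z\max\sigma_{ij}\sum_{l\ge1}(k/n)^l\le\eps w$.\eop

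\subsection{Replacing both factors}
Combining Proposition~\ref{replace} with Lemma~\ref{trunc} would require $r\gg h\log n$. This is not enough, since $h\to\infty$ as the variances of the missing entries grow. However, the conclusion of Proposition~\ref{replace} depends only on the ratio of rank to density. We can therefore increase both, for columns and rows in turn, until the rank is as large as we please.

\medskip\noindent
{\it Proof of Theorem~\ref{main}:} Put $\kappa_0=r/p$, and let $\eps_0$ be a sufficiently small constant multiple of $\eps$.

\emph{Step 1: reduction to finite variances.} Add unobserved rows and columns, with random signs as factors, until $m,n\ge10\kappa_0$. This changes $N$ by at most a constant factor. It does not change~\eqref{var}, since a stress of finite cost vanishes on the new entries. It does not change~\eqref{res} for $k>0$ either. An iterated circulation extends by zero. Conversely, one of finite cost vanishes when a last letter is new, so its restriction to the old words is again an iterated circulation.

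Now replace $\sigma_{ij}$ by $\min(\sigma_{ij},L)$. As $L\to\infty$, the values of \eqref{var} and \eqref{res} increase to the original ones. Indeed, if the values stay bounded, near-minimizers are bounded in each coordinate and have a pointwise convergent subsequence. The limit satisfies the constraints, each of which involves finitely many coordinates, and Fatou's lemma bounds its cost. If the claim holds with probability $1-N^{-10}$ for each integer $L$, then with at least that probability it holds for infinitely many $L$, and so in the limit. We may thus assume that all variances are finite.

\emph{Step 2: increasing the rank.} Let $\cR_0,\cC_0$ be the given random models, of density $p$ and rank $r$. Put $\eps_l=2^{-l/2}\eps_0$. Choose $\kappa_1,\kappa_2,\dots$ such that $8^l\kappa_l$ is an integer for $l\ge1$, and
\[
1+3\eps_l\le\kappa_{l+1}/\kappa_l\le1+4\eps_l\qquad(l\ge0).
\]
For $l\ge1$, let $\cR_l,\cC_l$ be independent random models of density $8^l$ and rank $8^l\kappa_l$, with random signs as entries.

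Condition on $\cR_l$, and apply Proposition~\ref{replace} with accuracy $\eps_l$ to $\cC_l$ and to $\cC_{l+1}$. Since $(1+\eps_l)\kappa_l\le(1-\eps_l)\kappa_{l+1}$, we get
\[
\cV(\cR_l,\cC_l)\le(1+\eps_l)W_{(1+\eps_l)\kappa_l}(\cR_l)\le\frac{1+\eps_l}{1-\eps_l}\,\cV(\cR_l,\cC_{l+1}).
\]
Then condition on $\cC_{l+1}$ and pass from $\cR_l$ to $\cR_{l+1}$ in the same way. The probability that stage $l$ fails is at most
\[
C\,64^lN^2\exp\bigl(-c\,2^{3l/2}\eps_0^3r/K^2\bigr).
\]
By the assumption on $r$, these probabilities sum to at most $N^{-10}/2$. Since $\sum\eps_l<4\eps_0$, outside this event we have, for all $l$,
\begin{equation}\label{up}
\cV(\cR_0,\cC_0)\le(1+C\eps_0)\cV(\cR_l,\cC_l),\qquad\kappa_l\le\kappa^+:=(1+C\eps_0)\kappa_0 .
\end{equation}
Build a second sequence $\cR_l',\cC_l'$ from the same starting point, with $1-4\eps_l\le\kappa'_{l+1}/\kappa'_l\le1-3\eps_l$. The same argument gives, outside an event of probability $N^{-10}/2$ and for all $l$,
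\begin{equation}\label{down}
\cV(\cR_0,\cC_0)\ge(1-C\eps_0)\cV(\cR'_l,\cC'_l),\qquad\kappa'_l\ge\kappa^-:=(1-C\eps_0)\kappa_0 .
\end{equation}

\emph{Step 3: passing to the trees.} Fix $h$ as in Lemma~\ref{trunc} for the accuracy $\eps_0$. Write $\lesssim$ and $\gtrsim$ for inequalities up to a factor $1+C\eps_0$, and note that $2/k\le\eps_0$ for all values of $k$ below. With $k=(1+\eps_0)\kappa^+$,
\[
\cV(\cR_l,\cC_l)\lesssim\cV(\cR_l,\cT_k)\le\cV(\cR_l,\cT_k^h)\lesssim\cV(\cT_k,\cT_k^h)\lesssim R_{(1+\eps_0)k}.
\]
With $k'=(1-\eps_0)\kappa^-$ and $k''=k'/(1+\eps_0)$,
\[
\cV(\cR'_l,\cC'_l)\gtrsim\cV(\cR'_l,\cT_{k'})\gtrsim\cV(\cR'_l,\cT_{k''}^h)\gtrsim\cV(\cT_{k'},\cT_{k''}^h)\ge R_{k''}.
\]
In each chain, the second and fourth inequalities follow from Lemma~\ref{trunc} and monotonicity. The first and third follow from Proposition~\ref{replace} and Lemma~\ref{tree}; in the third, rows and columns are exchanged and the fixed model is the truncated tree. The fixed models have dimension at most $8^lm$ and $n^h$, while the random ones have rank of order $8^l\kappa_0$. So both chains hold with probability tending to one as $l\to\infty$.

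Combine the chains with \eqref{up} and \eqref{down}. The resulting bounds on $\cV(\cR_0,\cC_0)$ do not involve $l$, so they hold with probability at least $1-N^{-10}$.\eop

\subsection{Small rank and general factors}
The upper bound persists in every rank, and without independence between the coordinates of a factor row, at a logarithmic cost.

\begin{Thm}\label{small}
Let $r\ge1$ and $1\le\mu\le N$. Let the rows $u_i,v_j$ be independent, each with second moment matrix $\mathrm{Id}$ and squared norm at most $\mu r$. With probability at least $1-N^{-9}$,
\[
\cV_{st}(U,V)\le6\,R_{C\mu r\log N}(s,t).
\]
\end{Thm}
{\it Proof:} Let $k=\lceil C\mu r\log N\rceil$. As in Step 1, assume that the variances are finite and $m,n\ge10k$. Condition on the row model $\cR$, normalize $\Gamma_k=\mathrm{Id}$, and put $B_j=(Q_j+k\,\mathrm{Id})^{-1}$. By \eqref{bellman} and \eqref{bern}, with probability at least $1-N^{-12}$,
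\[
\sum_{j\ne t}Q_j^{-1}\otimes v_jv_j^\top\succeq\sum_{j\ne t}B_j\otimes v_jv_j^\top\succeq\tfrac12\mathrm{Id}.
\]
The least cost of writing $\beta v_t^\top$ as $\sum_{j\ne t}y_jv_j^\top$ is the inverse of the form on the left, evaluated at $\beta\otimes v_t$. It is at most $2\mu r|\beta|^2\le k\Gamma_k(\beta)$. Hence the minimal variance is at most $W_k(\cR)$.

By Proposition~\ref{replace} with $\eps=1/2$, we have $W_k(\cR)\le2\cV(\cR,\cC')$ with probability at least $1-N^{-12}$, where $\cC'$ is a sign model of density one and rank $2k$. Condition on $\cC'$ and replace the rows in the same way. Theorem~\ref{main} with $\eps=1/2$ then gives $\cV_{st}(U,V)\le4\cV(\cR',\cC')\le6R_{3k}$.\eop

\subsection{The algorithm}
Although \eqref{res} has infinitely many variables, Theorem~\ref{main} shows that one random instance evaluates it. This gives error bounds before any entry has been measured.

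\begin{quote}
\textbf{Algorithm 1.} \textit{Input:} mask $M$, variances $\sigma$, position $(s,t)$, rank $r$, accuracy $\eps\le1/6$. \textit{Output:} an interval for the minimal variance.
\begin{enumerate}
\item Put $r_-=\lfloor(1-3\eps)r\rfloor$ and $r_+=\lceil(1+3\eps)r\rceil$.
\item Draw random sign matrices $U_\pm\in\R^{m\times r_\pm}$ and $V_\pm\in\R^{n\times r_\pm}$.
\item Compute $\cV_\pm=\cV_{st}(U_\pm,V_\pm)$ from the linear least-squares problem~\eqref{var}.
\item Return $[(1-3\eps)\cV_-,\ (1+3\eps)\cV_+]$.
\end{enumerate}
\end{quote}
The algorithm runs in polynomial time. Under the hypotheses of Theorem~\ref{main}, with a larger constant $C$, its output contains $\cV_{st}(U,V)$ with probability $1-O(N^{-10})$. To see this, apply the theorem in the ranks $r_-$, $r$ and $r_+$, and use $(1+\eps)r_-\le(1-\eps)r$ and $(1+\eps)r\le(1-\eps)r_+$.

\section{Explicit Error Bounds}

Every rule for rerouting gives an upper bound on $R_k$. The simplest rule is to use the electrical flow each time, and on expanders it is asymptotically optimal. In this section $G(M)$ is connected, its $e$ observed entries have variance one, and $(s,t)$ is missing.

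\begin{Prop}\label{explicit}
(i) Let $\lambda_2$ be the second smallest eigenvalue of the Laplacian of $G(M)$. For $0<k<\lambda_2/2$,
\[
1+R_k\le\frac{1+R_0}{1-2k/\lambda_2}.
\]
(ii) Let $G(M)$ be biregular, and let $\lambda$ be the ratio of the second to the first singular value of $M$. Put $\theta_\lambda(k)=k^2+k(m+n-2k)/(1-\lambda)$. If $k>0$ and $\theta_\lambda<e$ on $[0,k]$, then
\[
\frac{e+\theta_{-\lambda}(1)}{e-\theta_{-\lambda}(k)}\le1+R_k\le\frac{e+\theta_\lambda(1)}{e-\theta_\lambda(k)}.
\]
\end{Prop}
{\it Proof:} The matrix $f^{I,J}$ must have row sums $F(Ii,J)$ and column sums $F(I,Jj)$. These are fixed by the previous generation, and both add up to $F(I,J)$. So we can choose the $f^{I,J}$ by induction on $|I|+|J|$, subject only to these sums. For finite cost they must be supported on the mask, except that $f^{\emptyset,\emptyset}$ is $\chi$ minus a unit flow.

Let $z_h=\sum_{|I|+|J|=h}\|f^{I,J}\|_F^2$ and $z_{-1}=0$. The cost of $F$ is $Z(k)-1$, where $Z(k)=\sum_hz_hk^h$. In generation $h\ge1$, the squared row sums add up to $z_{h-1}$, as do the squared column sums. The squared totals add up to $z_{h-2}$.

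(i) The electrical flow with row sums $x$ and column sums $y$ has energy at most $(|x|^2+|y|^2)/\lambda_2$. Using it throughout gives $z_0=1+R_0$ and $z_h\le2z_{h-1}/\lambda_2$.

(ii) Split $x$ and $y$ into their constant and centered parts, and let $\tau$ be their common total. The constant parts are carried by the uniform flow, of energy $\tau^2/e$. On the centered parts, the normalized Laplacian has spectrum in $[1-\lambda,1+\lambda]$. The least energy therefore lies between the two numbers
\[
\frac1e\Bigl(\tau^2+\frac{m|x|^2+n|y|^2-2\tau^2}{1\pm\lambda}\Bigr).
\]
Summing over each generation gives, coefficient by coefficient in $k$,
\[
(e-\theta_{-\lambda}(k))Z(k)\ge e+\theta_{-\lambda}(1),\qquad(e-\theta_\lambda(k))Z(k)\le e+\theta_\lambda(1).
\]
The first inequality holds for all $F$ as above, and the second for the electrical choice. Since $(m+n)^2\ge4e$, the quadratic $e-\theta_\lambda$ has positive real roots. Its reciprocal is thus a power series with nonnegative coefficients, convergent at $k$. Multiplying the second inequality by this series proves the upper bound. The first, evaluated at $k$ for any $F$ of finite cost, proves the lower bound.\eop

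By (i) and Corollary~\ref{threshold}, a mask determines a generic matrix up to finite choice whenever $\log N\ll r\le(1/2-\eta)\lambda_2$ for a fixed $\eta>0$. The constant $1/2$ is best possible: sparse $d$-regular expanders have $\lambda_2=(1-o(1))d$, and counting dimensions forces $r\le(1/2+o(1))d$.

\begin{Cor}\label{expander}
Consider biregular masks with $\lambda\to0$, and factors as in Assumption~\ref{ass} with $r\le\min(m,n)$ and $r/(K^2\log N)\to\infty$. Suppose that $r(m+n-r)\le(1-\eta)e$ for a fixed $\eta>0$. With probability tending to one, uniformly over the missing entries,
\[
\cV_{st}(U,V)=(1+o(1))\,\frac{r(m+n-r)}{e-r(m+n-r)}.
\]
\end{Cor}
{\it Proof:} Apply Theorem~\ref{main} with $\eps\to0$ slowly, and put $f=r(m+n-r)\ge r(m+n)/2$. Then $\theta_{\pm\lambda}(k)=(1+o(1))f$ for $k=(1\pm\eps)r$, and $\theta_{\pm\lambda}(1)=o(f)$. Moreover $\theta_\lambda\le(1+o(1))f<e$ on $[0,(1+\eps)r]$. Now use Proposition~\ref{explicit}(ii).\eop

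Far above the dimension count, this reduces to the value $r(m+n)/e$ familiar from uniform sampling~\cite{CFMY}. The corollary holds for deterministic masks, and at any fixed ratio above that count.

\section{Conclusion}
For random factors of rank well above $\log N$, the first-order error of each entry is asymptotically a function of the mask, the noise variances and the rank. That function is the $k$-resistance, of which the rank-one path estimator of~\cite{KT} sees the first generation. It also locates the threshold of reconstructibility and gives the cost of passing to a random submatrix. Two questions remain open: whether the condition $r\gg\log N$ can be replaced by $r\gg1$ for Gaussian factors, and up to which noise level the bound can be attained on an arbitrary mask.

\appendix
\section{Proof of Proposition~\ref{key}}

We first prove the required inequalities on average, for test vectors of low degree in the entries $v_{ja}$. We then deduce that they hold for all vectors with high probability.

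Write $|\cdot|$ for Euclidean and Frobenius norms, and $\|g\|^2=\E|g|^2$ for random vectors. Let $\E_{ja}$ integrate out $v_{ja}$, and let $\Delta_{ja}=1-\E_{ja}$. These are commuting orthogonal projections of $L^2$. Let $\cL_d$ be the sum of their joint eigenspaces on which at most $d$ of the $\Delta_{ja}$ equal one. Equivalently, $\cL_d$ is spanned by the functions of at most $d$ entries. Then
\begin{equation}\label{degree}
\sum_{j,a}\|\Delta_{ja}g\|^2\le d\|g\|^2\qquad(g\in\cL_d).
\end{equation}

\begin{Lem}\label{transfer}
Let $H$ be a quadratic form on a Euclidean space of dimension $D'$, whose coefficients are polynomials of degree at most two in the $v_{ja}$. Let $d$ be even and $0<a_0<a_1$. Suppose that $a_0\|g\|^2\le\E H(g)\le a_1\|g\|^2$ for all $g\in\cL_d$. Then $H$ is positive definite with probability at least $1-4D'\exp(-2d\sqrt{a_0/a_1})$.
\end{Lem}
{\it Proof:} Let $\widetilde H$ be the compression to $\cL_d$ of multiplication by $H$. Its spectrum lies in $[a_0,a_1]$. Let $\pi$ be the Chebyshev polynomial of degree $d/2$, rescaled to this interval. Multiplication by $H$ maps $\cL_l$ into $\cL_{l+2}$, so $\pi(H)g=\pi(\widetilde H)g$ for constant vectors $g$. As $|\pi|\le1$ on the interval, $\E\operatorname{tr}\pi(H)^2\le D'$. On $(-\infty,0]$ we have
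\[
|\pi|\ge\frac12\Bigl(\frac{\sqrt{a_1}+\sqrt{a_0}}{\sqrt{a_1}-\sqrt{a_0}}\Bigr)^{d/2}\ge\frac12\exp\bigl(d\sqrt{a_0/a_1}\bigr).
\]
Markov's inequality finishes the proof.\eop

Put $\gamma=c_0\eps$, and let $d$ be the largest even integer with $K^2d\le\gamma^2r$. Note that $K\ge1$. We may assume $d\ge2$, since otherwise the proposition is vacuous for small $c$. Then $d\ge\gamma^2r/(2K^2)$.

For a random $D\times r$ matrix $x$ with columns $x_a$, and a random family $y=(y_j)$ of vectors in $\R^D$, define
\[
(Sx)_j=\sum_av_{ja}\E_{ja}x_a,\qquad(Ty)_a=\sum_j\Delta_{ja}(v_{ja}y_j).
\]
Both operators map $\cL_d$ into $\cL_{d+1}$. Their adjoints are $(S^*y)_a=\sum_j\E_{ja}(v_{ja}y_j)$ and $(T^*x)_j=\sum_av_{ja}\Delta_{ja}x_a$, which map $\cL_d$ into $\cL_d$. We have
\begin{equation}\label{split}
xv_j=(Sx)_j+(T^*x)_j,\qquad\sum_jy_jv_j^\top=S^*y+Ty .
\end{equation}

\begin{Lem}\label{iso}
For $x,y\in\cL_d$, and for $\R^D$-valued $z\in\cL_{d+1}$,
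\begin{align}
\Bigl|\sum_j\E B_j((Sx)_j)-\|x\|^2\Bigr|&\le3\gamma\|x\|^2,\label{i1}\\
\bigl|\,\|Ty\|-\sqrt r\,\|y\|\,\bigr|&\le3\gamma\sqrt r\,\|y\|,\label{i2}\\
\|T^*(z\alpha^\top)\|\le2\gamma\sqrt r\,\|z\|,\qquad\|(Ty)\alpha\|&\le2\gamma\sqrt r\,\|y\|.\label{i3}
\end{align}
\end{Lem}
{\it Proof:} Suppose that $\Delta_wg_w=g_w$ for a family of distinct positions $w=(j,a)$. Then $\langle g_w,g_{w'}\rangle=\langle\Delta_{w'}g_w,\Delta_wg_{w'}\rangle$, and so
\begin{equation}\label{orth}
\Bigl|\,\Bigl\|\sum_wg_w\Bigr\|^2-\sum_w\|g_w\|^2\Bigr|\le\sum_{w\ne w'}\|\Delta_{w'}g_w\|^2 .
\end{equation}

For~\eqref{i1}, fix $j$ and take $g_{ja}=B_j^{1/2}v_{ja}\E_{ja}x_a$. Then, for $a'\ne a$,
\[
\|g_{ja}\|^2=\|B_j^{1/2}x_a\|^2-\|B_j^{1/2}\Delta_{ja}x_a\|^2,\qquad\|\Delta_{ja'}g_{ja}\|\le\|B_j^{1/2}\Delta_{ja'}x_a\|.
\]
As $B_j$ has norm at most $2/r$, inequality~\eqref{orth} shows that $\E B_j((Sx)_j)$ differs from $\|B_j^{1/2}x\|^2$ by at most $(2/r)\sum_{a'}\|\Delta_{ja'}x\|^2$. By~\eqref{degree}, these errors sum over $j$ to at most $2\gamma^2\|x\|^2$. The hypothesis on $\sum_jB_j$ gives~\eqref{i1}.

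For~\eqref{i2}, take
\[
g_{ja}=\Delta_{ja}(v_{ja}y_j)=v_{ja}\E_{ja}y_j+\Delta_{ja}(v_{ja}\Delta_{ja}y_j).
\]
Its norm differs from $\|y_j\|$ by at most $2K\|\Delta_{ja}y_j\|$. By~\eqref{degree}, the number $(\sum_{j,a}\|g_{ja}\|^2)^{1/2}$ is therefore within $2K\sqrt d\,\|y\|$ of $\sqrt r\,\|y\|$. For $j'\ne j$ we have $\|\Delta_{j'a}g_{ja}\|\le K\|\Delta_{j'a}y_j\|$. Applying \eqref{orth} for each $a$, and then~\eqref{degree}, shows that $\|Ty\|^2$ is within $K^2d\|y\|^2$ of $\sum_{j,a}\|g_{ja}\|^2$. Since $K\sqrt d\le\gamma\sqrt r$, this proves~\eqref{i2}.

Finally, Cauchy--Schwarz gives
\[
\|T^*(z\alpha^\top)\|^2=\sum_j\Bigl\|\sum_a\alpha_av_{ja}\Delta_{ja}z\Bigr\|^2\le K^2\sum_{j,a}\|\Delta_{ja}z\|^2\le K^2(d+1)\|z\|^2 .
\]
This is the first half of~\eqref{i3}. For the second, take $z=(Ty)\alpha$ and use $\|z\|^2=\langle y,T^*(z\alpha^\top)\rangle$.\eop

For a $D\times r$ matrix $x$, write $x'=x-x\alpha\alpha^\top$, so that $|x|^2=|x\alpha|^2+|x'|^2$. The constants $C$ below do not depend on $c_0\le1$.

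\medskip\noindent
{\it Proof of (a):} Put $P_j=(Q_j+\tfrac{\eps r}2\mathrm{Id})^{-1}$ and $k_1=(1+\eps/2)r$. Then $B_j^{-1}=P_j^{-1}+k_1\mathrm{Id}$. This implies $P_j\preceq(C/\eps)B_j$, and
\[
B_j(w_1+w_2)\le P_j(w_1)+|w_2|^2/k_1\qquad(w_1,w_2\in\R^D).
\]
Let $x\in\cL_d$. Since $T^*$ preserves $\cL_d$, the upper bound in~\eqref{i2} also holds for $T^*$. Together with~\eqref{i3}, this gives $\|T^*x\|^2\le r\|x'\|^2+C\gamma r\|x\|^2$. Take $w_1=xv_j$ and $w_2=-(T^*x)_j$. By \eqref{split} and \eqref{i1},
\[
\sum_j\E P_j(xv_j)\ge(1-3\gamma)\|x\|^2-\frac{\|T^*x\|^2}{k_1}\ge\|x\alpha\|^2+\frac\eps3\|x'\|^2-C\gamma\|x\|^2 .
\]
The same estimates give $\sum_j\E B_j(xv_j)\le C\|x\|^2$. If $c_0$ is small enough, the form
\[
H(x)=\sum_jP_j(xv_j)-(1-\eps/3)|x\alpha|^2
\]
therefore satisfies $(\eps/6)\|x\|^2\le\E H(x)\le(C/\eps)\|x\|^2$ on $\cL_d$. By Lemma~\ref{transfer} with $D'=Dr$, it is positive definite with the stated probability. On that event, duality and $Q_j^{-1}\succeq P_j$ give
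\[
\Phi(\beta)=\sup_{x\in\R^{D\times r}}\Bigl(2\beta^\top x\alpha-\sum_jQ_j^{-1}(xv_j)\Bigr)\le\frac{|\beta|^2}{1-\eps/3}\le(1+\eps)|\beta|^2 .
\]

\medskip\noindent
{\it Proof of (b):} Put $Q(y)=\sum_jQ_j(y_j)$, and give $(\R^D)^n$ the Euclidean norm
\[
|y|_*^2=\sum_jB_j^{-1}(y_j)=Q(y)+(1-\eps)r|y|^2 .
\]
Let $y\in\cL_d$, and write $\|y\|_*^2=\E|y|_*^2$, so that $r\|y\|^2\le2\|y\|_*^2$. Put $\zeta=S^*y$ and $\xi=\sum_jy_jv_j^\top=\zeta+Ty$. From $\|\zeta\|^2=\langle y,S\zeta\rangle$, Cauchy--Schwarz and~\eqref{i1}, we get $\|\zeta\|^2\le(1+3\gamma)\|y\|_*^2$. In particular, $\|\xi\|\le C\|y\|_*$.

By \eqref{i2} and \eqref{i3},
\[
\|\xi\alpha\|^2\le\|\zeta\alpha\|^2+C\gamma\|y\|_*^2,\qquad r\|y\|^2\le\|(Ty)'\|^2+C\gamma\|y\|_*^2 .
\]
Since $(Ty)'=\xi'-\zeta'$, we also have $(1-\eps/2)\|(Ty)'\|^2\le\|\zeta'\|^2+(2/\eps)\|\xi'\|^2$. Combining these inequalities with the bound on $\|\zeta\|^2$ yields
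\[
\|\xi\alpha\|^2+(1-\eps/2)r\|y\|^2\le\E Q(y)+(1-\eps)r\|y\|^2+\frac2\eps\|\xi'\|^2+C\gamma\|y\|_*^2 .
\]
If $c_0$ is small enough, the form
\[
H(y)=(1+\eps/2)Q(y)+\frac2\eps|\xi'|^2-|\xi\alpha|^2
\]
therefore satisfies $(\eps/4)\|y\|_*^2\le\E H(y)\le(C/\eps)\|y\|_*^2$ on $\cL_d$. By Lemma~\ref{transfer} with $D'=Dn$, it is positive definite with the stated probability. On that event, every $y$ with $\sum_jy_jv_j^\top=\beta\alpha^\top$ satisfies $(1+\eps/2)Q(y)\ge|\beta|^2$. Hence $\Phi(\beta)\ge(1-\eps)|\beta|^2$.\eop

\end{document}
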